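\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Constant-Factor Guarantee for Timely Content-Blind Video Analytics in Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of processed information (AoPI) is the age of the freshest video frame that has been recognized correctly. It was originally analyzed for two queueing rules, with exponential delays and independent recognition errors. We study its optimization in networks of any size and depth, with arbitrary service-time distributions and with errors driven by an arbitrary stationary content process. We assume that frames are captured at will and are not duplicated, that their service requirements are i.i.d.\ and independent of the content, and that links and processors are preemptible and have constant capacity. We prove that Poisson capture and processor sharing, with suitable per-frame routes and timeouts, come within a factor of 8.5 of the average AoPI of every content-blind policy. Such a policy may observe and control the whole network, but sees neither the content nor the recognition outcomes. With independent errors, and in particular for the ordinary age of information, the guarantee also holds against policies that see the outcomes. It follows from a comparison of entire age distributions, which also gives a factor $O(r)$ for the $L^r$ norm of the age. For independent bounded integer requirements and a periodic content profile, a policy with the average-AoPI guarantee can be computed in pseudo-polynomial time or learned online. When frames are short compared with the age, our constants are asymptotically optimal, for every $r$, for a single blind camera that does not know the content law.
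\end{abstract}

\section{Introduction}
A video analytics service is useful only while its latest correct result is recent. Li \emph{et al.}~\cite{li} expressed this requirement through the age of processed information (AoPI). They computed its mean for a camera that uploads to one edge server, under first-come-first-served (FCFS) and preemptive last-come-first-served (LCFSP) computation. They then used these formulas to assign each camera a configuration and fixed resource shares. Their work leaves two questions open.

The first concerns the control of the network. Frames may cross several links and processors, and their service times need not be exponential. General delay distributions are named as future work in~\cite{li}. A controller could also reroute, retry or abandon frames in response to congestion. Against such a controller, fixed shares lose a factor that grows with the network (Section~\ref{sec:examples}). \emph{Is there a simple policy that stays close to the optimum for every topology and every delay distribution?}

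The second concerns the video. The formulas in~\cite{li} treat recognition outcomes as independent, whereas occlusion, glare and periodic motion make frames fail together. Two videos with the same accuracy can then have arbitrarily different AoPI. \emph{What can be guaranteed when errors are arbitrarily correlated across time, cameras and models?}

We answer both questions with one family of policies, which we call Poisson capture with processor sharing (PPS). Cameras capture at Poisson times. Each frame chooses its route and timeouts from its own history. Each link or processor divides its capacity equally among the frames present.

We compare PPS with all \emph{admissible} policies. These are causal centralized controllers that see the whole network, but not the content or the recognition outcomes. If errors are independent, they may see the outcomes too. Throughout, content is stationary, capacities are constant and preemptible, and frames are captured at will, are not duplicated, and have i.i.d.\ requirements independent of the content. Under these assumptions, our contributions are the following.

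\begin{itemize}
\item \textbf{A universal constant.} The best PPS policy is within a factor of 8.5 of the optimal admissible average AoPI. The constant does not depend on the number of cameras, the route lengths, the service-time distributions or the content (Corollary~\ref{cor:const}).
\item \textbf{A comparison of distributions.} For every admissible policy, some PPS policy multiplies each camera's age, in distribution, by at most a universal random factor with an exponential tail. The error in each tail probability vanishes as the comparison horizon grows (Theorem~\ref{thm:dist}). All moments are bounded accordingly (Theorem~\ref{thm:mom}).
\item \textbf{Algorithms.} For independent bounded integer requirements and periodic profiles, a linear program of pseudo-polynomial size finds a policy with the factor 8.5. An online version competes with the best fixed blind policy in hindsight (Theorem~\ref{thm:alg}).
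\item \textbf{A matching bound.} For one camera with unit service times, no blind policy that is fixed before the content law can improve our asymptotic constant for any moment (Theorem~\ref{thm:tight}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} proves the comparison, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:eval} treats tightness and examples, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}
\textbf{Guarantees for one hop}: With unit packets and independent losses, stationary randomized scheduling is within a factor of two of the optimal age~\cite{kadota,talak}. Cohen \emph{et al.}~\cite{cohen} proved the same factor for memoryless probing. We take from these works the idea of replacing a schedule by a memoryless one with the same frequencies. For one server, Saurav and Vaze~\cite{saurav} give ratios that do not depend on the service distributions. Their benchmark is non-preemptive unless service is exponential. Optimal preemption for a single source is studied in~\cite{ince}.

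\textbf{Multihop networks}: For a single flow, Bedewy \emph{et al.}~\cite{bedewy} show that last-generated-first-served scheduling is optimal with exponential service, and bound its gap with new-better-than-used service. Tripathi \emph{et al.}~\cite{tripathi} design policies for slotted wireless networks with several flows. For unit packets on fixed routes, Andrews \emph{et al.}~\cite{andrews} achieve delay of the order of the route length plus the inverse session rate. This is the closest precedent we know for a constant independent of depth.

\textbf{Unreliable updates}: Cyclic schedules without feedback are designed in~\cite{cyclic} for independent packet errors. For adversarial channels and a clairvoyant benchmark, competitive ratios grow with the number of users~\cite{banerjee}. Regret bounds under drifting success probabilities appear in~\cite{wang}.

\textbf{Processor sharing}: Our delay estimate rests on the classical product form~\cite{kelly,barbour} and arrival theorem~\cite{sevcik}. Related moment bounds for one queue appear in~\cite{cheung}. We prove the version we need, since our frames have a continuum of types.

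To our knowledge, no earlier result gives a universal ratio for age with many sources, many hops and arbitrary service distributions, even without errors. Delay bounds alone do not suffice, because the delay of a frame is correlated with whether it is the frame that matters. Theorem~\ref{thm:pps} handles this dependence, and Theorem~\ref{thm:any} handles arbitrary content.

\begin{table}[t]
\centering
\caption{Key notations}
\begin{tabular}{|c|l|c|l|}
\hline
$a_j(t)$ & accuracy at terminal $j$ for capture time $t$ & $g,\ d$ & capture time and total work of a frame\\ \hline
$\Delta_n(t)$ & AoPI of camera $n$ & $A_r(\pi)$ & long-run $L^r$ norm of the AoPI\\ \hline
$z,\ \rho$ & plan and bound on its load & $D_\pi$ & bound on the work of a delivered frame\\ \hline
$F_n$ & mean number of useful frames & $G_n$ & bound on the tail of the AoPI\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
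\subsection{Frame Uploading and Processing Model}
There are $N$ cameras and $S$ \emph{stations}. A station is a shared channel, a backhaul link or a processor. It performs one unit of work per unit time and may divide this capacity arbitrarily. Work can be paused and resumed at no cost.

The available pipelines form a finite directed graph, possibly with cycles. A vertex records the camera, location and format of a frame. An edge is an \emph{operation}, executed at a specified station. Camera $n$ may capture a frame at any time, and the frame begins at that camera's start vertex. It is \emph{delivered} when it reaches a terminal vertex, which records the resolution and model used. Let $\mathcal J_n$ be the set of terminals reachable by camera $n$. These sets are disjoint and contain no start vertex.

A frame attempts one operation at a time and is never duplicated. An attempt finishes when the work it has received reaches its \emph{requirement}. The controller may abandon an unfinished attempt. The frame then stays at its vertex, where it can retry, try another operation or be dropped.

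The requirements of a frame form an array indexed by operation and attempt number. Its entries lie in $(0,\infty]$ and have an arbitrary joint distribution, with no moment conditions. The arrays of different frames are i.i.d. A requirement is observed only by serving it.

\subsection{Recognition Model}
The \emph{content} is a jointly measurable, strictly stationary process $a=(a_j(t))_{j,\,t\in\mathbb R}$ with values in $[0,1]$, independent of the requirements. Every frame has an independent uniform coin in $[0,1]$. A frame captured at time $g$ and delivered at terminal $j$ is \emph{accurate} if its coin is below $a_j(g)$. No mixing or ergodicity is assumed. One example is a recorded trace, repeated periodically with a uniform phase. \emph{Independent errors} means that each $a_j$ is a deterministic constant. The case $a\equiv1$ is the ordinary age of information.

The AoPI of camera $n$ at time $t\ge0$ is
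\[
\Delta_n(t)=t-\max\bigl(\{0\}\cup\{g:\text{an accurate frame of camera $n$ captured at $g$ is delivered by $t$}\}\bigr).
\]

\subsection{Problem Formulation}
A policy chooses captures, operations, abandonments and capacity shares causally, possibly at random. It may be designed with knowledge of all distributions. We require that it start finitely many attempts in bounded time and capture $O(T)$ frames in $[0,T]$ in expectation.

A policy is \emph{blind} if it observes the history of the network but neither $a$ nor the coins. It is \emph{admissible} if it is blind, or if errors are independent and it additionally observes whether each delivered frame was accurate. For $r\ge1$, define
\[
A_r(\pi)=\limsup_{T\to\infty}\Bigl(\frac1{NT}\sum_{n=1}^N\int_0^T\E[\Delta_n^\pi(t)^r]\,\dd t\Bigr)^{1/r},\qquad A(\pi)=A_1(\pi).
\]
The goal is to approach $A^*=\inf_\pi A(\pi)$, where $\pi$ ranges over admissible policies. We write $D_\pi\in(0,\infty]$ for an almost sure bound on the total work received by a frame that $\pi$ delivers. The value $D_\pi=\infty$ is always allowed.

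One time slot of~\cite{li} is the special case of two operations per frame, exponential requirements and independent errors. The FCFS and LCFSP policies of that paper, with any server selection and fixed shares, are admissible. We do not impose its side constraint on mean accuracy.

\section{AoPI Analysis}\label{sec:analysis}
Fix $\rho\in(0,1)$ and put
\[
\ell=\ln(1/\rho),\qquad \beta(\theta)=1+\frac{1+\theta}{\ell}\quad(\theta\ge0).
\]

\subsection{AoPI under the PPS Policy}
A \emph{rule} handles one frame. Using a private random seed and the history of that frame's attempts, it either drops the frame or names the next operation and a timeout. Timeouts are measured in work received, and an attempt finishes if its requirement is at most its timeout. A rule must stop after finitely many attempts. A \emph{plan} $z$ gives each camera a finite capture rate and a rule. Plans can be scaled, by scaling the rates, and added, by superposing the streams.

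The \emph{itinerary} $I$ of a frame lists the stations it visits, the work it receives at each visit, and its final vertex. Let $d(I)$ be its total work. Under a rule, the itinerary does not depend on congestion. Let $\Lambda(\dd I)$ be the rate at which the plan produces itineraries, ignoring those with no work. The load $\rho_s$ of station $s$ is the $\Lambda$-integral of the work at $s$. The \emph{load of the plan} is $\max_s\rho_s$. A frame in the network is described by $(I,u)$, where $u\in[0,d(I))$ is the work it has received. This pair determines its current station.

\begin{algorithm}[h]
\caption{The PPS policy for a plan $z$ of load less than one}
\begin{algorithmic}[1]
\STATE Independently at each station $s$, create $n_s$ dummy frames, where $\PP(n_s=m)=(1-\rho_s)\rho_s^m$. Draw their pairs $(I,u)$ independently from the normalized restriction of $\Lambda(\dd I)\,\dd u$ to station $s$.
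\STATE Capture frames according to independent Poisson processes with the rates in $z$.
\STATE Handle each real frame by its rule. Move each dummy along the rest of its itinerary.
\STATE At every station, share the capacity equally among the frames present.
\end{algorithmic}
\end{algorithm}

The dummies start the network in equilibrium, and their shares are left idle. PPS is blind. We use the symbol $z$ for the policy as well as the plan.

Let $m_j(\dd d)$ be the rate of frames that are delivered at terminal $j$ with total work in $\dd d$. Define
\begin{align}
F_n(z;x,b)&=\sum_{j\in\mathcal J_n}\int m_j(\dd d)\int_0^{(x-bd)^+}a_j(u)\,\dd u,\label{eq:F}\\
G_n(z;x)&=\E\int_0^\infty e^{-\theta}\bigl(\theta-F_n(z;x,\beta(\theta))\bigr)^+\dd\theta.\label{eq:G}
\end{align}
Given the content, $F_n$ is the mean number of accurate frames that would be captured and delivered within $[0,x]$ if each frame took $b$ times its own work. It is linear in $z$. Hence $G_n\in[0,1]$ is convex in $z$ and does not increase when another plan is added.

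\begin{theorem}\label{thm:pps}
If $z$ has load at most $\rho$, then $\PP(\Delta^z_n(t)>x)\le G_n(z;x)$ for all $n$, $t\ge0$ and $x>0$.
\end{theorem}

The proof uses a delay bound that does not depend on the length of the route.

\begin{lemma}\label{lem:delay}
Run PPS with load at most $\rho$. At a fixed time $g\ge0$, insert one extra frame with a fixed itinerary of total work $d\in(0,\infty)$. Its time $R$ in the network satisfies $\PP(R>\beta(\theta)d)\le e^{-\theta}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Fix $L>g+\beta(\theta)d$. Give a frame that will arrive after a further time $v\le L$ the position $u=-v$, which increases at unit speed. For a configuration with $n_s$ frames at station $s$, let $\Phi=\prod_s n_s!$.

Take the law of a Poisson process of intensity $\Lambda(\dd I)\,\dd u$ on $\{-L\le u<d(I)\}$, weight it by $\Phi$, and normalize. Call the result $\mu$. The weight turns the independent Poisson($\rho_s$) station counts into independent geometric counts and changes nothing else. Thus $\mu$ is the joint law of the dummies and the arrivals up to time $L$. Now let any frame that reaches $u=d(I)$ jump to $u=-L$. This does not affect the network before time $L$, so it suffices to prove the bound for this closed system.

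Label the extra frame $0$ and start it at position $-g$. From now on $\Phi$ counts all frames, including frame $0$, and $\Phi_{-i}$ is its value with frame $i$ removed. Frame $i$ has speed $\Phi_{-i}/\Phi$, both inside and outside the network. Use the position of frame $0$ as the clock. With respect to this clock, frame $i\ne0$ has velocity
\[
v_i=\Phi_{-i}/\Phi_{-0}.
\]

Condition on the number and itineraries of the other frames. Their positions lie on a torus and initially have density proportional to $\Phi_{-0}$. Consider a clock interval in which frame $0$ stays outside the network or at one station. The torus splits into finitely many boxes on which $\Phi_{-0}$ and all the $v_i>0$ are constant. Inside a box the flow is a translation. When it crosses a face $\{u_i=\text{const}\}$, the velocity vector changes from $v^-$ to $v^+$, and volume is multiplied by
\[
\det\Bigl(\mathrm{Id}+\frac{(v^+-v^-)e_i^{\mathsf T}}{v_i^-}\Bigr)=\frac{v_i^+}{v_i^-}=\frac{\Phi_{-0}^-}{\Phi_{-0}^+}.
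\]
The last equality holds because $\Phi_{-i}$ does not depend on $u_i$. There are finitely many crossings, the trajectories that cross two faces at once form a null set, and the flow is invertible. The density $\Phi_{-0}$ is therefore preserved. Applying this to successive clock intervals shows that the other frames have law $\mu$ at every clock value.

Let $Q(u)$ be the number of frames at the station of frame $0$, itself included, when it has received work $u$. Then $R=\int_0^dQ(u)\,\dd u$. By the above, $\PP(Q(u)>y)\le\rho^{\lfloor y\rfloor}\le\rho^{y-1}$ for $y\ge1$. With $c=1+\theta/\ell$, Jensen's inequality gives
\[
\E(R/d-c)^+\le\frac1d\int_0^d\E(Q(u)-c)^+\dd u\le\frac{\rho^{c-1}}{\ell}=\frac{e^{-\theta}}{\ell}.
\]
Since $\beta(\theta)=c+1/\ell$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pps}]
Since $\Delta_n(t)\le t$, assume $t>x$. Condition on $a$. Call a frame of camera $n$ a \emph{candidate} if it is captured in $[t-x,t]$, its itinerary ends in delivery, and it is accurate. The candidates form a Poisson process with a finite mean measure $\nu$. Give each the slack $\sigma=(t-g)/d$, and let $f(b)=\nu\{\sigma\ge b\}$. The slack has no atoms under $\nu$, because $g$ has a density given the itinerary. By stationarity, $f(b)$ has the same law, as a function of $a$, as $F_n(z;x,b)$.

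We have $\Delta_n(t)\le x$ if there is a candidate and the one with the largest slack is delivered by time $t$. By the Mecke formula~\cite[Thm.~4.1]{last}, the probability of this event is the $\nu$-integral of the probability that an inserted candidate has the largest slack and is on time.

An inserted candidate with slack $\sigma$ has the largest slack with probability $e^{-f(\sigma)}$. If $\sigma\ge\beta(0)$, Lemma~\ref{lem:delay} shows that it is late with probability at most $e^{-\beta^{-1}(\sigma)}$. Whatever their dependence, it has both desired properties with probability at least
\[
\bigl(e^{-f(\sigma)}-e^{-\beta^{-1}(\sigma)}\bigr)^+=\int_0^\infty e^{-\theta}\,\one\{f(\sigma)\le\theta,\ \sigma\ge\beta(\theta)\}\,\dd\theta.
\]
For $\sigma<\beta(0)$ the right side is zero, so it is still a lower bound. Since the slack has no atoms, $\nu\{f(\sigma)\le\theta,\ \sigma\ge b\}=\min\{\theta,f(b)\}$. Therefore
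\[
\PP(\Delta_n(t)\le x\mid a)\ge\int_0^\infty e^{-\theta}\min\{\theta,f(\beta(\theta))\}\,\dd\theta.
\]
Subtract this from $1=\int_0^\infty\theta e^{-\theta}\dd\theta$ and average over $a$.
\end{proof}

\subsection{AoPI under an Arbitrary Policy}
Let $\Delta^\pi_{n,T}$ be the AoPI of camera $n$ under $\pi$ at an independent uniform time in $[0,T]$. The next theorem bounds its tail from below in terms of the same functional $F_n$.

\begin{theorem}\label{thm:any}
For every admissible $\pi$ and $T>0$, there is a plan $z_T$ of load at most one with the following property. For all $n$, integers $k\ge1$ and reals $b\ge1$, $w>0$,
\begin{equation}\label{eq:window}
\E\bigl(k-F_n(z_T;x,b)\bigr)^+\le k\Bigl(\PP(\Delta^\pi_{n,T}>w)+\frac xT\Bigr),\qquad\text{where } x=kw+(b-1)\min\{w,D_\pi\}.
\end{equation}
The capture rates of $z_T$ are the mean capture rates of $\pi$ on $[0,T]$. If $\pi$ is blind, the same $z_T$ works for every content law.
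\end{theorem}

\begin{proof}
\emph{Construction.} Number the frames of $\pi$ in order of capture. Let $\xi$ consist of the random seed of $\pi$ and the arrays and coins of all frames. For an admissible policy, $\xi$ determines the run. Let $E_i$ be the event that frame $i$ is captured by time $T$. Neither $E_i$ nor the camera of frame $i$ depends on the $i$th array.

The plan generates pairs $(i,\xi)$ at the rate given by the finite measure $T^{-1}\one_{E_i}(\xi)\PP(\dd\xi)$. For each pair it captures a real frame at the camera of frame $i$. The rule of this frame privately simulates $\pi$ on $\xi$, with the real frame's array in place of the $i$th array. When the simulation starts an attempt for frame $i$, the rule computes the work this attempt would receive, up to its abandonment or time $T$, if it never finished. It runs the real attempt with that timeout and feeds the outcome to the simulation. It drops the real frame if the simulation drops frame $i$ or reaches time $T$ without delivering it.

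Because $\pi$ is causal, the real frame follows the itinerary of frame $i$ in the simulated run, cut off at time $T$. Replacing the $i$th array by an independent copy does not change the law of that run. Hence the load of a station is $T^{-1}$ times the expected work it performs under $\pi$ in $[0,T]$, which is at most one. Likewise, let $\Gamma_j(\dd g,\dd d)$ be the mean measure of capture times and total works of the frames that $\pi$ delivers at $j$ by time $T$. Then $m_j(\dd d)=T^{-1}\Gamma_j([0,T],\dd d)$.

\emph{Counting.} The inequality is trivial for $x\ge T$, so let $x<T$. For $0<\tau\le T-x$, let $C(\tau)$ count the accurate frames of camera $n$ that $\pi$ delivers by time $T$ and that satisfy $\tau\le g\le\tau+x-bd$.

Suppose that $\Delta_n^\pi(\tau+iw)\le w$ for some $i\in\{1,\dots,k\}$. A frame receives work at rate at most one, so some accurate delivered frame has
\[
\tau+(i-1)w\le g<g+d\le\tau+iw.
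\]
This frame has $d\le\min\{w,D_\pi\}$. Thus $g+bd\le\tau+x$, and it is counted by $C(\tau)$. Different values of $i$ give different frames. It follows that
\begin{equation}\label{eq:count}
(k-C(\tau))^+\le\sum_{i=1}^k\one\{\Delta_n^\pi(\tau+iw)>w\}.
\end{equation}

\emph{Averaging.} Under an admissible policy, the capture time, itinerary and delivery time of a frame are independent of the content and of that frame's own coin. Hence
\[
\E[C(\tau)\mid a]=\sum_{j\in\mathcal J_n}\int a_j(g)\,\one\{0\le g-\tau\le x-bd\}\,\Gamma_j(\dd g,\dd d).
\]
Let $\bar C(\tau)$ be the same expression with $a_j(g-\tau)$ in place of $a_j(g)$. It has the same law, by stationarity. By Fubini's theorem, $\int_0^{T-x}\bar C(\tau)\,\dd\tau\le TF_n(z_T;x,b)$. Convexity of the positive part, conditional Jensen and \eqref{eq:count} now give
\[
\E\bigl(k(T-x)-TF_n(z_T;x,b)\bigr)^+\le\int_0^{T-x}\E(k-\bar C(\tau))^+\dd\tau\le\int_0^{T-x}\E(k-C(\tau))^+\dd\tau\le kT\,\PP(\Delta^\pi_{n,T}>w).
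\]
Dividing by $T$ and adding $kx/T$ proves \eqref{eq:window}.
\end{proof}

\subsection{Comparison between the Two Policies}
For $\gamma>0$, let $(K_\gamma,\Theta)$ have the joint density
\[
\gamma k\,\bigl(1-|\theta/\gamma-k|\bigr)^+e^{-\theta},\qquad k=1,2,\dots,\quad\theta>0,
\]
and put $B=(1+\Theta)/\ell$. Summing over $k$ shows that $\Theta$ has density $\theta e^{-\theta}$. Integrating over $\theta$ gives $\PP(K_\gamma=k)=k(1-e^{-\gamma})^2e^{-\gamma(k-1)}$. Consequently,
\begin{equation}\label{eq:KB}
\E K_\gamma=\coth(\gamma/2),\qquad \E B=3/\ell,\qquad K_\gamma\le1+\Theta/\gamma.
\end{equation}
The pair $(K_\gamma,B)$ is always taken independent of the ages.

\begin{theorem}\label{thm:dist}
For every admissible $\pi$ and $T>0$, the PPS policy with plan $z=\rho z_T$ satisfies, for all $n$, $t\ge0$ and $x>0$,
\[
\PP(\Delta^z_n(t)>x)\le\PP\bigl(K_\rho\Delta^\pi_{n,T}+B\min\{\Delta^\pi_{n,T},D_\pi\}>x\bigr)+\frac xT.
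\]
If $\pi$ is blind, this one plan satisfies the bound for all stationary content laws.
\end{theorem}

\begin{proof}
The function $y\mapsto(y-F)^+$ is convex, so it lies below its linear interpolation at the integers. For $F\ge0$ and $\gamma>0$, this gives
\[
(\theta-\gamma F)^+\le\gamma\sum_{k\ge1}\bigl(1-|\theta/\gamma-k|\bigr)^+(k-F)^+.
\]
Insert this in \eqref{eq:G} with $F=F_n(z_T;x,\beta(\theta))$. For each $(k,\theta)$, the map $w\mapsto kw+(\beta(\theta)-1)\min\{w,D_\pi\}$ is an increasing bijection of $(0,\infty)$. Apply \eqref{eq:window} at the $w$ that it sends to $x$. The resulting weights are exactly the density of $(K_\gamma,\Theta)$, so
\begin{equation}\label{eq:key}
G_n(\gamma z_T;x)\le\PP\bigl(K_\gamma\Delta^\pi_{n,T}+B\min\{\Delta^\pi_{n,T},D_\pi\}>x\bigr)+\frac xT.
\end{equation}
Take $\gamma=\rho$ and use Theorem~\ref{thm:pps}.
\end{proof}

The error $x/T$ is not integrable in $x$. To bound moments, we superpose plans taken from longer and longer horizons. Put $G=N^{-1}\sum_nG_n$ and
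\[
U_r(z)=\Bigl(\int_0^\infty rx^{r-1}G(z;x)\,\dd x\Bigr)^{1/r}.
\]

\begin{theorem}\label{thm:mom}
Let $r\ge1$ and $0<\gamma\le\rho$. For every admissible $\pi$, with infima over plans of load at most $\gamma$,
\[
\inf_zA_r(z)\le\inf_zU_r(z)\le\|K_\gamma\|_r\,A_r(\pi)+\|B\|_r\min\{A_r(\pi),D_\pi\}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:pps}. For the second, assume $A_r(\pi)<\infty$. Let $\Delta_T$ be $\Delta^\pi_{n,T}$ for a uniformly random camera $n$. Its $r$th moment is bounded for large $T$. Thus, along some sequence $T\to\infty$, it converges in law to a variable $\Delta$ with $\|\Delta\|_r\le A_r(\pi)$.

For $c>0$, let $Y_c=K_c\Delta+B\min\{\Delta,D_\pi\}$, which has a finite $r$th moment. By \eqref{eq:key} and the portmanteau theorem, along this sequence,
\begin{equation}\label{eq:limit}
\limsup_TG(cz_T;x)\le\PP(Y_c\ge x).
\end{equation}
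Fix $0<\delta<\gamma$. Set $c_0=\gamma-\delta$, and $c_i=\delta2^{-i}$ for $i\ge1$. Choose $0=H_0<H_1<\cdots$, tending to infinity, such that
\[
\int_{H_i}^\infty rx^{r-1}\PP(Y_{c_i}\ge x)\,\dd x\le\delta2^{-i}\qquad(i\ge1).
\]
Since $G\le1$, \eqref{eq:limit} and the reverse Fatou lemma give horizons $T_i\ge1$ with
\[
\int_{H_i}^{H_{i+1}}rx^{r-1}G(c_iz_{T_i};x)\,\dd x\le\int_{H_i}^\infty rx^{r-1}\PP(Y_{c_i}\ge x)\,\dd x+\delta2^{-i}\qquad(i\ge0).
\]
The plan $z=\sum_{i\ge0}c_iz_{T_i}$ has load at most $\gamma$. Its capture rates are finite because $\pi$ captures $O(T)$ frames in expectation. Also $G(z;x)\le G(c_iz_{T_i};x)$ for every $i$. Summing over the intervals gives $U_r(z)^r\le\E Y_{\gamma-\delta}^r+3\delta$. Apply Minkowski's inequality and independence to $Y_{\gamma-\delta}$, and let $\delta\to0$.
\end{proof}

\begin{corollary}[Universal constant]\label{cor:const}
In every instance of the model, $\inf_zA(z)\le8.42\,A^*$. Moreover, $\inf_zA_r(z)\le C_0\,r\,A_r(\pi)$ for every admissible $\pi$ and $r\ge1$, where $C_0$ is an absolute constant.
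\end{corollary}

\begin{proof}
Take $\gamma=\rho=1/2$. By \eqref{eq:KB}, the factor for $r=1$ is at most $\coth(1/4)+3/\ln2<8.42$. For general $r$, use \eqref{eq:KB} and $\|\Theta\|_r=O(r)$.
\end{proof}

\begin{corollary}[Short frames]\label{cor:short}
If $\pi$ is admissible and $D_\pi\le A(\pi)<\infty$, then
\[
\inf_zA(z)\le\coth(1/2)\,A(\pi)+9\sqrt{D_\pi A(\pi)},\qquad\text{where }\coth(1/2)<2.17.
\]
\end{corollary}

\begin{proof}
Let $y=\sqrt{D_\pi/A(\pi)}$ and $\gamma=\rho=1-y/2$. Since $v\coth v$ is increasing, $\coth(\rho/2)\le\coth(1/2)/\rho\le(1+y)\coth(1/2)$. Also $3/\ell\le6/y$. Substitute these bounds in Theorem~\ref{thm:mom}.
\end{proof}

The factor $K_\rho$ is the price of capturing at random times and at a reduced rate. The factor $B$ is the price of queueing. It multiplies the total work of a frame once, however many stations the frame visits.

\section{Online Algorithm Design}\label{sec:alg}
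The plans $z_T$ simulate a policy that we do not know. They are needed only for the analysis, since $U_1$ is convex and can be minimized directly.

In a \emph{profiled instance}, all requirements are independent. Those of a given operation have a common distribution on $\{1,\dots,M\}$ with rational probabilities. The content is given by a \emph{profile}, which lists for each terminal a value in $\{0,1/M,\dots,1\}$ on each of $P$ unit intervals. The profile is repeated periodically with a uniform phase. Each camera has at least one nonzero entry. Below, ``polynomial'' means polynomial in the input length, $M$, $P$ and $1/\epsilon$.

For the online problem, slot $i$ has its own profile, which is revealed after the plan for that slot is chosen. The sequence of profiles is arbitrary. As in~\cite{li}, a slot is charged the long-run average AoPI under its own parameters, which we denote by $A^{(i)}$.

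\begin{theorem}\label{thm:alg}
Fix $\rho=1/2$ and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For a profiled instance, a plan with $A(z)\le(8.42+\epsilon)A^*$ can be computed in polynomial time.
\item[(b)] An online algorithm, with polynomially many arithmetic operations and one projection onto a polynomial-size polytope per slot, chooses plans $z^{(i)}$ such that, for every blind $\pi$ and every number $T_{\mathrm s}$ of slots,
\[
\frac1{T_{\mathrm s}}\sum_{i=1}^{T_{\mathrm s}}A^{(i)}(z^{(i)})\le\frac{8.42+\epsilon}{T_{\mathrm s}}\sum_{i=1}^{T_{\mathrm s}}A^{(i)}(\pi)+\frac{C_1}{\sqrt{T_{\mathrm s}}},
\]
where $C_1$ is polynomially bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta$ be a sufficiently small constant multiple of $\epsilon$, and let $V$ be the number of vertices.

\emph{The tail.} Let $z^\circ$ send frames to each reachable terminal along a simple path, without timeouts, at rate $\lambda_0=1/(V^2M)$. Its load is at most one, and for every profile
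\[
F_n(z^\circ;x,b)\ge\lambda_0\,\frac{x-bVM-P}{MP}.
\]
Hence $\theta>F_n(\delta z^\circ;x,\beta(\theta))$ implies $x<C_2(1+\theta)$ for a polynomially bounded $C_2$. This gives $G(\delta z^\circ;x)\le\PP(C_2(1+\Theta)>x)$. So there is a polynomially bounded integer $H$ with $\int_H^\infty G(\delta z^\circ;x)\,\dd x\le\delta$. For any plan $z$ of load at most $\rho-\delta$, Theorem~\ref{thm:pps} yields
\begin{equation}\label{eq:trunc}
A(z+\delta z^\circ)\le U^H(z)+\delta,\qquad U^H(z)=\int_0^HG(z;x)\,\dd x.
\end{equation}

\emph{The feasible set.} Round every timeout down to an integer, which changes no outcome. Drop every undelivered frame once its total work reaches $H$, since it can no longer contribute to $F_n$ for $x\le H$. Neither step increases the loads or $U^H$.

A rule is now a strategy in an acyclic Markov decision process of polynomial size. The state consists of the vertex, the running operation with the work it has received, and the total work. Each action spends one unit of work or drops the frame. The state--action rates of plans are exactly the nonnegative solutions of the flow conservation equations. A solution is realized by choosing actions in proportion to their rates. The loads and the masses $m_j(\{d\})$ are linear in these rates. We exclude frames that are dropped before any work. The constraint that the load be at most $\rho-\delta$ then defines a polytope $\mathcal Z$ whose coordinates, and total delivery rate, are at most $S$.

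\emph{The objective.} On $\mathcal Z$, the integrand $e^{-\theta}(\theta-F_n)^+$ is at most $\theta e^{-\theta}$. It has a polynomially bounded Lipschitz constant in $x$, $\theta$ and the phase. A grid of polynomial size therefore gives a function $\widehat U$ within $\delta$ of $U^H$ on $\mathcal Z$. It is a nonnegative combination of positive parts of affine functions, with rational coefficients and polynomially bounded subgradients. Minimizing it over $\mathcal Z$ is a linear program.

For (a), output $z+\delta z^\circ$ for a minimizer $z$. By \eqref{eq:trunc} and Theorem~\ref{thm:mom} with $\gamma=\rho-\delta$, its average AoPI is at most $(8.42+O(\delta))A^*+3\delta$. All requirements are at least one, so $A^*\ge1$, and (a) follows.

For (b), note that $z^\circ$, $H$ and $\mathcal Z$ do not depend on the profile. On a convex set of diameter $d_0$, with subgradient norms at most $g_0$, online projected subgradient descent has regret $O(d_0g_0\sqrt{T_{\mathrm s}})$~\cite{zinkevich}. Run it on the functions $\widehat U$ of the successive slots, and add $\delta z^\circ$ to each iterate. The average of the functions $U^H$ over the slots is the function $U^H$ of the uniform mixture of their content laws. This mixture is stationary, and under it $A(\pi)\le T_{\mathrm s}^{-1}\sum_iA^{(i)}(\pi)$. Theorem~\ref{thm:mom}, applied to the mixture, bounds the best fixed point of $\mathcal Z$ and proves (b).
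\end{proof}

\section{Tightness and Discussions}\label{sec:eval}
\subsection{The Random Factor Is Necessary}
Consider one camera and one operation with requirement $1$. For a given content law, let $A_r^*$ be the infimum of $A_r$ over blind policies, which may be designed for that law.

\begin{theorem}\label{thm:tight}
In this system, the following hold for every $r\ge1$.
\begin{enumerate}
\item[(a)] PPS with capture rate $\rho$ and no timeouts has $A_r\le\|K_\rho\|_rA_r^*+\|B\|_r$ for every stationary content law.
\item[(b)] For every blind $\pi$ and $\epsilon>0$, some stationary content law has $1/\epsilon\le A_r^*<\infty$ and $A_r(\pi)\ge(\|K_1\|_r-\epsilon)A_r^*$.
\end{enumerate}
\end{theorem}

Letting $\rho\to1$ shows that $\|K_1\|_r$ is the infimum of the ratios achievable, up to an additive constant, without knowing the content law. Since $\PP(K_1\ge r)\ge e^{-r}$, this ratio is at least $r/e$.

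\begin{proof}
(a) Every plan of load at most $\rho$ delivers at rate at most $\rho$, with $d\ge1$. The stated plan thus maximizes \eqref{eq:F} and minimizes $U_r$. The schedule of a blind policy here depends only on its seed. We may therefore replace its abandoned attempts by idling and take $D_\pi=1$. Now apply Theorem~\ref{thm:mom}.

(b) \emph{Construction.} Fix an integer $k_0$ and reals $\alpha>1$, $\eta>0$. Choose integers $m$ and then $Q$ so large that
\begin{equation}\label{eq:eta}
\min\{e^{-y},\ y/m+y^2/Q\}\le\eta\quad\text{for all }y\ge0,
\end{equation}
and that $[Q,\alpha Q]$ contains distinct primes $h_1,\dots,h_m$. The prime number theorem permits this. Let $W=\prod_ih_i$ and $L>W$. Place windows of length $W$ periodically, with period $L$ and a uniform phase. Cut each window into $QW$ cells of length $1/Q$, numbered consecutively.

Content law $i$ selects one uniform cell from each residue class modulo $h_i$, independently across classes and windows. It sets $a=1$ on the selected cells and $a=0$ elsewhere. Periodic capture with period $h_i/Q\ge1$ visits one full residue class in each window, so it succeeds in every window. No policy succeeds between windows. Hence, under each law,
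\begin{equation}\label{eq:opt}
\frac{(L-W)^2}{2L}\le A_r^*\le1+\frac{L+W}{(r+1)^{1/r}}.
\end{equation}

\emph{One window.} Fix $c$ capture times in a window and put $y=\alpha c/W$. Let $f$ be the indicator of the cells containing a capture. Its mean $\bar f$ over the cells satisfies $\alpha Q\bar f\le y$. Let $f_i(q)$ be its mean on the class $q$ modulo $h_i$. By the Chinese remainder theorem, the functions $f_i-\bar f$ are projections of $f$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\operatorname{Var}f_i\le\bar f$, so
\[
\frac1m\sum_i\sum_qf_i(q)^2=\frac1m\sum_ih_i\bigl(\operatorname{Var}f_i+\bar f^2\bigr)\le\frac ym+\frac{y^2}Q.
\]
We use the inequality $\prod_l x_l\ge\prod_l x_l'-\sum_l(x_l'-x_l)^+$ for numbers in $[0,1]$. Since $\sum_qf_i(q)=h_i\bar f\le y$, the probability under law $i$ that all the captures fail is
\[
v_i=\prod_q(1-f_i(q))\ge e^{-y}-\tfrac12\sum_qf_i(q)^2.
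\]
With \eqref{eq:eta}, this shows that $m^{-1}\sum_i(e^{-y}-v_i)^+\le\eta$ for every set of capture times.

\emph{Successive windows.} Draw $i$ uniformly. Condition on the capture times of the frames that $\pi$ delivers by time $T$. There are at most $T$ of them, and they are independent of $i$ and of the content. Let $(k_0+1)L\le t\le T$. Condition also on $t$ lying at distance $u\in[0,L-W)$ after the end of the latest window. This distance has density $1/L$ on that interval.

For $k\le k_0$, let $C_k$ count these captures in the latest $k$ windows. Given $i$, the windows are independent. By the product inequality, all $k$ windows fail with probability at least $e^{-\alpha C_k/W}-k\eta$. In that event $\Delta(t)\ge u+kL$. For fixed $u$, the average of $C_k$ over $t$ is at most $kWT/(T-(k_0+1)L)$. Apply Jensen's inequality and let $T\to\infty$. For at least one law $i$, we obtain
\[
A_r(\pi)^r\ge\frac1L\int_0^{L-W}\Bigl[u^r+\sum_{k=1}^{k_0}\bigl((u+kL)^r-(u+(k-1)L)^r\bigr)\bigl(e^{-\alpha k}-k\eta\bigr)\Bigr]\dd u.
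\]
Divide by $L^r$. Let $L\to\infty$, then $\eta\to0$ and $\alpha\to1$, and finally $k_0\to\infty$. The right side tends to
\[
\sum_{k\ge0}(1-e^{-1})e^{-k}\,\frac{(k+1)^{r+1}-k^{r+1}}{r+1}=\frac{\E K_1^r}{r+1}.
\]
Comparison with \eqref{eq:opt} proves (b).
\end{proof}

\subsection{Fixed Shares and Fixed Configurations}\label{sec:examples}
Two features of the design in~\cite{li} rule out a constant ratio in the present setting.

\textbf{Fixed shares.} Let $N$ cameras use a line of $h$ stations, with unit requirements and $a\equiv1$. If camera $n$ owns a share $c_{n,s}$ of station $s$, each of its frames takes at least $\sum_s1/c_{n,s}$ time. The average of this over the cameras is at least $hN$. Pipelined round robin achieves average AoPI $h+N/2$. Fixed shares thus lose a factor $\Omega(\min\{h,N\})$.

\textbf{Fixed configurations.} Let one camera have two models with unit requirements on one station. Suppose they are accurate in complementary halves of a cycle of length $L\ge4$, with a uniform phase. Each has accuracy $1/2$ for every $L$, yet either one alone has average AoPI at least $L/8$. Alternating them leaves gaps of at most three between accurate captures and achieves at most $5/2$.

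\section{Conclusion and Future Work}\label{sec:conc}
In the model of Section~\ref{sec:model}, Poisson capture and processor sharing come within a factor of 8.5 of the optimal admissible average AoPI, for every network, service distribution and stationary content process. The comparison extends to the age distribution of each camera, and suitable plans can be computed or learned for profiled instances.

We do not claim that 8.5 is the best constant. The results do not cover duplication of frames inside the network, service times that depend on the content, or controllers that observe correlated recognition outcomes as they run. Finding the best constant and treating these extensions remain open.

\end{document}
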